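# FINITE-SAMPLE EFFICIENCY BOUNDS FOR MEASURES OF DISPERSION

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Bickel and Lehmann found the least asymptotic efficiency of the $p$th relative to the $q$th power deviation, $p<q$, over three families: symmetric distributions, symmetric unimodal distributions, and normal scale mixtures. Their three constants are shown to be lower bounds at every sample size. Accuracy is measured by the variance or mean squared error of the logarithm of the estimator, the center is known, $E\log^2|X|$ is finite, and $q\le 2$ for normal mixtures. For the first family the constant is the exact infimum at each $n\ge2$. For the other two the infimum exceeds it by an amount of exact order $n^{-1/2}$. For the mean deviation against the standard deviation the same constants hold for the squared coefficient of variation, and the worst case at each $n$ reduces to a one-parameter family. An example shows that the first bound fails when the center is estimated by the sample mean.

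*Key words and phrases.* Dispersion, $p$th power deviation, mean deviation, finite-sample efficiency, unimodality, scale mixture, Tukey model, size bias.

## 1. Efficiency at a fixed sample size

Let $X_1,\dots,X_n$ be independent observations from a distribution $F$ which is symmetric about a known point, taken to be $0$. We assume throughout that $|X|$ is not constant. The $p$th power deviation and its estimator are

$$\tau_p=(E|X|^p)^{1/p},\qquad \delta_p=\Big(\frac1n\sum_{j=1}^n|X_j|^p\Big)^{1/p}.$$

Let $\mathcal F_0$ be the family of all symmetric distributions, $\mathcal F_1$ that of the symmetric unimodal ones, and $\mathcal F_2$ that of the scale mixtures of centered normal distributions. Each is described by a representation

$$|X|=WU,\qquad W\ge0\ \text{arbitrary and independent of } U. \tag{1.1}$$

Here $U=1$ for $i=0$, $U$ is uniform on $(0,1)$ for $i=1$ (Khinchine's theorem), and $U$ is the absolute value of a standard normal variable for $i=2$. Put $\kappa(r)=EU^{2r}/(EU^r)^2$, which in the three cases equals

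$$1,\qquad \frac{(r+1)^2}{2r+1},\qquad \frac{\sqrt\pi\,\Gamma(r+\frac12)}{\Gamma^2(\frac{r+1}2)}.$$

Bickel and Lehmann (1976) compare estimators through their asymptotic variances divided by $\tau^2$. They prove for $1\le p<q$ that the infimum over $\mathcal F_i$ of the asymptotic efficiency of $\delta_p$ relative to $\delta_q$ is

$$b_i(p,q)=\frac{p^2}{q^2}\,\frac{\kappa(q)}{\kappa(p)}. \tag{1.2}$$

For the mean deviation against the standard deviation this gives $1/4$, $27/80$ and $3/(2\pi)$. They point out that they could carry out their comparisons only asymptotically.

A bound of this kind does not by itself say anything about a given $n$, since the convergence is not uniform in $F$. In fact the most literal finite-sample version is false. We always have $\operatorname{Var}(\delta_2)/\tau_2^2\le1$, whereas

$$\operatorname{Var}(\delta_1)/\tau_1^2=(\tau_2^2/\tau_1^2-1)/n$$

is unbounded over the Tukey models $(1-\varepsilon)\Phi(x)+\varepsilon\Phi(x/\lambda)$. The ratio of these two quantities therefore has infimum zero for every $n$.

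Bickel and Lehmann also justify their criterion as the asymptotic variance of $\log\delta$, and this form does carry over. Let $\mathcal F_i^*$ consist of the members of $\mathcal F_i$ with $E\log^2|X|<\infty$, and for these define

$$e_n(F;p,q)=\frac{\operatorname{Var}\log\delta_q}{\operatorname{Var}\log\delta_p},\qquad
\bar e_n(F;p,q)=\frac{E(\log\delta_q-\log\tau_q)^2}{E(\log\delta_p-\log\tau_p)^2}. \tag{1.3}$$

Statements about $\bar e_n$ are restricted to $F$ with $\tau_q<\infty$.

The earlier finite-sample comparisons known to us concern particular distributions. Fisher (1920) treats the normal case. Lax (1985) simulates the variance of the logarithm for many scale estimators. Gerstenberger and Vogel (2015) simulate the variance divided by the squared mean for the mean deviation, the standard deviation and Gini's mean difference.

In Section 2 we show that (1.2) bounds both ratios (1.3) from below for every $n$ and every $F\in\mathcal F_i^*$, with $q\le2$ if $i=2$. Section 3 shows how little room this leaves. Section 4 treats the coefficient of variation for $p=1$, $q=2$, and Section 5 shows that knowledge of the center matters.

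## 2. A lower bound for every sample size

**Theorem 1.** *Let $n\ge1$ and $0<p<q$, with $q\le2$ if $i=2$. Put $\eta=[12(q+1)^2\sqrt n\,]^{-1}$. Then for every $F\in\mathcal F_i^*$,*

$$e_n(F;p,q)\ \ge\ \frac{p^2}{q^2}\Big(\frac{\kappa(q)}{\kappa(p)}\Big)^{1+\eta}\ \ge\ b_i(p,q). \tag{2.1}$$

*If $\tau_q<\infty$, the same holds for $\bar e_n(F;p,q)$.*

In particular, for samples of any size from any member of $\mathcal F_1^*$, the logarithm of the mean deviation has at most $80/27$ times the variance of the logarithm of the standard deviation.

We shall differentiate with respect to the exponent. Lemma 3 reduces the resulting inequality to a comparison between one weighted observation and a weighted sum. Lemma 2 makes this comparison, using the facts about a single component of the mixture (1.1) collected in Lemma 1.

In the three lemmas, $r\in[p,q]$ is fixed and $W$ is confined to a compact subinterval of $(0,\infty)$. Then $|X|$ and $\log|X|$ have moments of all orders, which justifies the differentiations below. To *weight* a distribution by a function means to multiply it by that function and renormalize. Write

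$$c=c(r)=\frac r2\,\frac{d}{dr}\log\kappa(r)
=\frac{E(U^{2r}\log U^r)}{EU^{2r}}-\frac{E(U^{r}\log U^r)}{EU^{r}},\qquad \theta=\frac1{2(r+1)}. \tag{2.2}$$

Note that $\eta\le\theta^2/(3\sqrt n)$.

We use the cut criterion of Karlin and Novikoff (1963). If two densities $f,f_0$ have the same mean, and $f\le f_0$ on an interval while $f\ge f_0$ outside it, then $\int hf\ge\int hf_0$ for every convex $h$ for which the integrals exist. We then say that $f$ is larger in the convex order. Checking the criterion through concavity of a log likelihood ratio is the method of Whitt (1985); see also Yu (2009).

**Lemma 1.** *Let $i=1$ or $2$, $s\ge0$ and $w>0$. Let $V_w$ have the distribution of $(wU)^r$ weighted by $ye^{-sy}$, and put $m=m(w)=EV_w$. Then*

*(a) $V_w$ is stochastically increasing in $w$;*

*(b) $0<cm\le\operatorname{Cov}(V_w,\log V_w)\le mr/(r+1)$;*

*(c) for every $z>0$,*

$$E\big[(V_w-m+z)\log(1+V_w/z)\big]\le m-\frac{\theta^2m^2}{z+m}.$$

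*Proof.* The density of $V=V_w$ is

$$f(y)\propto y^{1/r}e^{-sy}g(y^{1/r}/w),\qquad y>0,$$

where $g$ is the indicator of $(0,1)$ if $i=1$, and $g(x)=e^{-x^2/2}$ if $i=2$. This family has monotone likelihood ratio in $w$, which gives (a). The factor $g(y^{1/r}/w)$ is log-concave in $y$, since $r\le2$ when $i=2$. Hence $f$ is log-concave.

Let $V^0$, with density $f_0$, be the corresponding variable for $s=0$ and for the scale $w_0$ which makes $EV^0=m$. Weighting by $e^{-sy}$ cannot raise a mean, so $w_0\le w$. If $i=1$, then $f/f_0$ is nonincreasing on $(0,w_0^r)$, and $f_0=0$ beyond this interval. If $i=2$, then

$$\log(f/f_0)=\text{const}-sy+\tfrac12(w_0^{-2}-w^{-2})\,y^{2/r}$$

is convex. In both cases $V$ is larger than $V^0$ in the convex order.

Next let $G$ be a gamma variable with shape $1+1/r$ and mean $m$. The ratio of $f$ to the density of $G$ is log-concave, so $G$ is larger than $V$ in the convex order.

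Apply the two comparisons to the convex function $(y-m)\log y$. By (2.2), $\operatorname{Cov}(V^0,\log V^0)=cm$, and this is positive because $V^0$ is not constant. Also $\operatorname{Cov}(G,\log G)=mr/(r+1)$. This proves (b). The second comparison also gives

$$EV^2\le EG^2=2(1-\theta)m^2. \tag{2.3}$$

A log-concave density has increasing failure rate, and hence nonincreasing mean residual life (Barlow and Proschan (1975)). Therefore

$$d(y)=mP(V>y)-E(V-y)_+\ge0\qquad(y\ge0).$$

We have $\log(1+V/z)=\int_0^V dy/(z+y)$ and

$$E[V-m+z;\ V>y]=(z+y)P(V>y)-d(y).$$

It follows that

$$E\big[(V-m+z)\log(1+V/z)\big]=m-\int_0^\infty\frac{d(y)}{z+y}\,dy. \tag{2.4}$$

By (2.3), $\int d(y)\,dy=m^2-EV^2/2$ lies between $\theta m^2$ and $m^2$, and $\int y\,d(y)\,dy\le mEV^2/2\le m^3$. The Schwarz inequality now shows that the integral in (2.4) is at least $\theta^2m^4/(zm^2+m^3)$. This is (c). □

For $s\ge0$, let $Y$ and $V$ have the distribution of $|X|^r$ weighted by $e^{-sy}$ and by $ye^{-sy}$ respectively. Let $S$ be a sum of $n-1$ independent copies of $Y$, and take $Y,V,S$ independent.

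**Lemma 2.** *For $i=0,1,2$ and every $s\ge0$,*

$$\operatorname{Cov}(V,\log V)\ \ge\ (1+\eta)\,c\,\operatorname{Cov}\big(V+S,\log(V+S)\big). \tag{2.5}$$

*Proof.* The left side is nonnegative, which settles the case $i=0$, where $c=0$. Let $i=1$ or $2$. By Lemma 1(b), $c\le r/(r+1)$. Since $\eta\le1/r$,

$$(1+\eta)c\le1. \tag{2.6}$$

This settles $n=1$.

Suppose $n\ge2$. Denote the covariance on the right of (2.5) by $D$, and put

$$\mu=EY,\qquad a=EV=EY^2/\mu,\qquad u=ES=(n-1)\mu.$$

Write $S=S'+Y'$, where $S'$ is the sum of the first $n-2$ terms, and let $V'$ be a further independent copy of $V$. Since $V$ is the size-biased version of $Y$,

$$E[Sh(S)]=u\,Eh(S'+V')$$

whenever either side exists. Using this identity in the first and last steps,

$$\begin{aligned}
\operatorname{Cov}\big(S,\log(V+S)\big)
&=u\,E\big[\log(V+S'+V')-\log(V+S'+Y')\big]\\
&=u\,E\Big[\log\Big(1+\frac{V'}{S'+V}\Big)-\log\Big(1+\frac{Y'}{S'+V}\Big)\Big]\\
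&=E[S\log(1+V/S)]-E[S\log(1+Y/S)].
\end{aligned}$$

By independence, $\operatorname{Cov}(V,\log(V+S))=E[(V-a)\log(1+V/S)]$.

The distribution of $V$ is a mixture of those of the $V_w$. Let $W'$ be the mixing variable, with $(V,W')$ independent of $S$. Put $M=m(W')=E(V\mid W')$, so that $EM=a$. Adding the two covariances gives

$$\begin{aligned}
D={}&E[(V-M+S)\log(1+V/S)]\\
&+E[(M-a)\log(1+V/S)]-E[S\log(1+Y/S)].
\end{aligned}\tag{2.7}$$

By Lemma 1(c) and the Schwarz inequality, the first term is at most

$$a-\theta^2E\frac{M^2}{S+M}\le a-\frac{\theta^2a^2}{u+a}.$$

The second term equals

$$B+\operatorname{Cov}\big(M,\log(1+S/V)\big),\qquad\text{where } B=\operatorname{Cov}(M,\log V).$$

By Lemma 1(a), $M$ and $E(\log V\mid W')$ increase with $W'$, while $E(\log(1+S/V)\mid W')$ decreases. Thus $B\ge0$, and the second term is at most $B$.

For the third term, use $\log(1+x)\ge x/(1+x)$, the Schwarz inequality and $ES^2\le u^2+ua$ to get

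$$E[S\log(1+Y/S)]\ge E\frac{SY}{S+Y}=\mu\,E\frac{S}{S+V}\ge\frac{\mu u^2}{E[S(S+V)]}\ge\frac{u^2/n}{u+2a}.$$

Substituting the three bounds in (2.7),

$$D\le a+B-\frac{\theta^2a^2+u^2/n}{u+2a}.$$

Now $\frac23\theta^2a^2\ge2\eta a^2$, and

$$\tfrac13\theta^2a^2+u^2/n\ge 2\theta au/\sqrt{3n}\ge\eta au.$$

Hence

$$D\le(1-\eta)a+B. \tag{2.8}$$

On the other hand, Lemma 1(b) gives

$$\operatorname{Cov}(V,\log V)=E\operatorname{Cov}(V,\log V\mid W')+B\ge ca+B.$$

Multiplying (2.8) by $(1+\eta)c$ and using (2.6) proves (2.5). □

Put $Y_j=|X_j|^r$ and

$$Z=\sum_{j=1}^nY_j,\qquad L=\frac1Z\sum_{j=1}^nY_j\log Y_j=r\,\frac{\partial}{\partial r}\log Z.$$

**Lemma 3.** *With $\gamma=(1+\eta)c$,*

$$\operatorname{Cov}(\log Z,L)\ge\gamma\operatorname{Var}\log Z, \tag{2.9}$$

$$\frac{E(ZL)}{EZ}-EL\ge\gamma\,(\log EZ-E\log Z). \tag{2.10}$$

*Proof.* Let $\xi$ be a standard exponential variable independent of the sample, and put $T=\xi/Z$. (Conditioning on such a variable is a familiar device for normalized sums; see James, Lijoi and Prünster (2009).) Given $T=s$, the distribution of the sample is weighted by $Ze^{-sZ}$. Put $\Delta=L-\gamma\log Z$ and

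$$N(s)=E(\Delta\mid T=s)=\frac{E(\Delta Ze^{-sZ})}{E(Ze^{-sZ})}.$$

The last expression is continuous on $[0,\infty)$, and $N'(s)=-\operatorname{Cov}(Z,\Delta\mid T=s)$.

By symmetry in the observations,

$$\begin{aligned}
E[h(Z)Ze^{-sZ}]&=nE[h(Z)\,Y_1e^{-sZ}],\\
E[h(Z)LZe^{-sZ}]&=nE[h(Z)(\log Y_1)\,Y_1e^{-sZ}].
\end{aligned}$$

Weighting by $Y_1e^{-sZ}$ leaves the observations independent, and gives $(Y_1,Z-Y_1)$ the distribution of $(V,S)$. Consequently

$$E(h(Z)\mid T=s)=Eh(V+S),\qquad E(h(Z)L\mid T=s)=E[h(V+S)\log V].$$

By Lemma 2, therefore,

$$-N'(s)=\operatorname{Cov}(V,\log V)-\gamma\operatorname{Cov}\big(V+S,\log(V+S)\big)\ge0.$$

Since $\xi$ is independent of $\Delta$ and $N$ is nonincreasing,

$$\operatorname{Cov}(\log Z,\Delta)=-\operatorname{Cov}(\log T,\Delta)=-\operatorname{Cov}(\log T,N(T))\ge0.$$

This is (2.9). Moreover $N(0)\ge EN(T)=E\Delta$, that is,

$$\frac{E(ZL)}{EZ}-EL\ge\gamma\Big(\frac{E(Z\log Z)}{EZ}-E\log Z\Big).$$

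Jensen's inequality gives $E(Z\log Z)\ge EZ\log EZ$, and (2.10) follows. □

*Proof of Theorem 1.* Suppose first that $W$ lies in a compact subinterval of $(0,\infty)$. Let

$$v(r)=\operatorname{Var}\log Z,\qquad \ell(r)=\log EZ-E\log Z\ge0.$$

Then $\log\delta_r$ has variance $v(r)/r^2$, and as an estimator of $\log\tau_r$ it has bias $-\ell(r)/r$.

The left sides of (2.9) and (2.10) are $rv'(r)/2$ and $r\ell'(r)$. By (2.2), on $[p,q]$ we thus have

$$v'\ge(1+\eta)(\log\kappa)'\,v,\qquad (\ell^2)'\ge(1+\eta)(\log\kappa)'\,\ell^2.$$

So both $v/\kappa^{1+\eta}$ and $\ell^2/\kappa^{1+\eta}$ are nondecreasing. This gives the first inequality of (2.1), for $e_n$ and for $\bar e_n$. The second holds because $c\ge0$, so that $\kappa$ is nondecreasing.

For general $F\in\mathcal F_i^*$ we have $E\log^2W<\infty$. Let $W^{(k)}=\min(\max(W,1/k),k)$. Then $\log W^{(k)}\to\log W$ in quadratic mean. Since

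$$|\log\delta_r^{(k)}-\log\delta_r|\le\max_j|\log W_j^{(k)}-\log W_j|,$$

the same is true of $\log\delta_r^{(k)}$. If $\tau_q<\infty$, then $\tau_r^{(k)}\to\tau_r$ for $r\le q$ by dominated convergence. The inequalities pass to the limit. □

**Remark 1.** For $i=0$ the variance statement says that $\operatorname{Var}\log\sum_j e^{rH_j}$ is nondecreasing in $r>0$ for independent, identically distributed $H_j$ with finite variance. This case can also be assembled from known facts. The variable $\log(\xi/Z)$ is distributed as $\min_j(\log\xi_j-rH_j)$, with independent standard exponentials $\xi_j$. The dispersive order is preserved by adding an independent log-concave variable (Lewis and Thompson (1981)) and by taking sample minima (Bartoszewicz (1986)). That argument does not produce the factor $\kappa(q)/\kappa(p)$, which comes from Lemma 2.

**Remark 2.** Some restriction on $q$ is necessary when $i=2$. At the normal distribution with $n$ fixed, $\operatorname{Var}\log\delta_q\to\operatorname{Var}\log\max_j|X_j|<\infty$ as $q\to\infty$, while $b_2(p,q)\to\infty$. We do not know the largest permissible $q$. The range $q\le2$ includes every comparison of a lower power deviation with the standard deviation.

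## 3. Sharpness of the bounds

One might expect a considerably better guarantee than (1.2) at finite $n$, since the extremal sequences of Bickel and Lehmann involve contamination too rare to appear in a given sample. The next result identifies the size of the gain.

**Theorem 2.** *Let $0<p<q$, with $q\le2$ if $i=2$.*

*(i) For every $n\ge2$, $\ \inf_{\mathcal F_0^*}e_n(F;p,q)=p^2/q^2$.*

*(ii) For $i=1,2$ there are constants $0<C_1\le C_2<\infty$, depending only on $p,q,i$, such that for all $n$*

$$\frac{C_1}{\sqrt n}\le\inf_{\mathcal F_i^*}e_n(F;p,q)-b_i(p,q)\le\frac{C_2}{\sqrt n}.$$

*For $i=2$ this remains true if the infimum is taken over Tukey models only.*

*Both parts also hold for $\bar e_n$.*

*Proof of part (i).* Let $|X|=w\in(0,1)$ with probability $\varepsilon$, and $|X|=1$ otherwise. As $\varepsilon\to0$, the value $w$ occurs exactly once with probability $n\varepsilon+O(\varepsilon^2)$, and more often with probability $O(\varepsilon^2)$. Also $\log\tau_r=O(\varepsilon)$. The variance and the mean squared error of $\log\delta_r$ are therefore both

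$$\frac{n\varepsilon}{r^2}\log^2\Big(1-\frac{1-w^r}{n}\Big)+O(\varepsilon^2).$$

Let $\varepsilon\to0$ and then $w\to0$. Since $n\ge2$, both efficiencies tend to $p^2/q^2$. Theorem 1 supplies the opposite inequality. □

*Proof of part (ii).* Here $\kappa(q)>\kappa(p)$, so the lower bound follows from (2.1) and $x^\eta\ge1+\eta\log x$.

For the upper bound it suffices to consider large $n$. Put $\varepsilon=n^{-1/2}$. Let $W=1$ with probability $\varepsilon$, and $W=n^{-1/p}$ otherwise. For $i=2$ this is a Tukey model up to scale.

Fix $r\in\{p,q\}$. For $k=1,\dots,4$ we have $EW^{kr}=\varepsilon(1+O(\varepsilon))$. Hence $EZ$ is of exact order $1/\varepsilon$, and $nE(Y_1/EZ)^k=O(\varepsilon^{k-1})$. The formulas for the central moments of a sum give, for $\zeta=Z/EZ-1$,

$$E\zeta=0,\quad E\zeta^2=\kappa(r)\varepsilon+O(\varepsilon^2),\quad E\zeta^3=O(\varepsilon^2),\quad E\zeta^4=O(\varepsilon^2). \tag{3.1}$$

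Let $A=\{\zeta<-1/2\}$. The inequality $e^{-x}\le1-x+x^2/2$ for $x\ge0$, together with Markov's inequality for $e^{-tZ}$, yields

$$P(A)\le\exp\Big(-\frac{(EZ)^2}{8nEY_1^2}\Big)\le e^{-C\sqrt n}$$

for some $C>0$. On $A$ we have $|\zeta|\le1$ and $n^{-r/p}U_1^r/EZ\le1+\zeta<1$. Thus $E[\log^4(1+\zeta);A]=O(\log^4n)$. By the Schwarz inequality, $A$ contributes $o(\varepsilon^2)$ to the first two moments of $\log(1+\zeta)$, and also to the moments in (3.1).

Outside $A$ we have, uniformly,

$$\log(1+\zeta)=\zeta+O(\zeta^2),\qquad\log^2(1+\zeta)=\zeta^2-\zeta^3+O(\zeta^4).$$

Therefore $E\log(1+\zeta)=O(\varepsilon)$ and $E\log^2(1+\zeta)=\kappa(r)\varepsilon+O(\varepsilon^2)$.

Since $\log(1+\zeta)=r\log(\delta_r/\tau_r)$, the variance and the mean squared error of $\log\delta_r$ are both $r^{-2}\kappa(r)\varepsilon(1+O(\varepsilon))$. Taking the ratio for $r=q$ and $r=p$ completes the proof. □

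## 4. The mean deviation

A second scale-free measure of accuracy, the one used by Gerstenberger and Vogel (2015), is

$$\operatorname{cv}^2(\delta)=\operatorname{Var}(\delta)/(E\delta)^2.$$

For $EX^2<\infty$ define

$$\tilde e_n(F)=\operatorname{cv}^2(\delta_2)/\operatorname{cv}^2(\delta_1).$$

An atom at zero is now permitted. Let $F_\varepsilon\in\mathcal F_i$ correspond to $P(W=1)=\varepsilon=1-P(W=0)$, where $0<\varepsilon\le1$, and $\varepsilon<1$ if $i=0$. Conditioning on the number of nonzero observations gives

$$\tilde e_n(F_\varepsilon)=\frac{n\varepsilon}{\kappa(1)-\varepsilon}
\left\{\frac{n\varepsilon\,EU^2}{\big[\sum_{k=1}^n\binom nk\varepsilon^k(1-\varepsilon)^{n-k}a_k\big]^2}-1\right\}, \tag{4.1}$$

where $a_k=E(U_1^2+\dots+U_k^2)^{1/2}$. For $i=0$, $a_k=\sqrt k$. For $i=2$, $a_k=\sqrt2\,\Gamma(\frac{k+1}2)/\Gamma(\frac k2)$.

**Theorem 3.** *For $i=0,1,2$ and every $n\ge1$,*

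$$\inf\{\tilde e_n(F):F\in\mathcal F_i,\ EX^2<\infty\}=\inf_\varepsilon\tilde e_n(F_\varepsilon)\ \ge\ b_i(1,2). \tag{4.2}$$

*The infimum tends to $b_i(1,2)$ as $n\to\infty$.*

The lower bound rests on the fact that under $F_\varepsilon$ the asymptotic formula never overstates $\operatorname{cv}^2(\delta_2)$.

**Lemma 4.** *Under $F_\varepsilon$, $\ \operatorname{cv}^2(\delta_2)\ge\rho/(4n)$, where $\rho=\kappa(2)/\varepsilon-1$.*

*Proof.* Let $\varphi(s)=Ee^{-sX^2}$ and $\mu=EX^2$. The distribution of $X^2$ weighted by $e^{-sy}$ gives some mass $\varepsilon_s\le\varepsilon$ to $(0,\infty)$. Conditionally on this set, it is the distribution of $U^2$ weighted by $e^{-sy}$. Let $\kappa_s$ be the ratio of the second moment of the latter to its squared mean.

For $i=0$ and $i=2$ the weighting changes at most the scale of $U^2$, so $\kappa_s=\kappa(2)$. For $i=1$, compare the weighted density with that of $(w_0U)^2$, where $w_0\le1$ makes the means equal. Their ratio is nonincreasing on $(0,w_0^2)$, and the second density vanishes beyond this interval. The cut criterion gives $\kappa_s\ge\kappa(2)$. In all cases,

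$$\Big(-\frac{\varphi}{\varphi'}\Big)'=\frac{\varphi\varphi''}{(\varphi')^2}-1=\frac{\kappa_s}{\varepsilon_s}-1\ge\rho.$$

Hence $-\varphi/\varphi'\ge1/\mu+\rho s$, and a second integration gives

$$\varphi(s)\ge(1+\rho\mu s)^{-1/\rho}.$$

Thus $Z=\sum X_j^2$ satisfies $Ee^{-sZ}\ge Ee^{-sG}$, where $G$ is a gamma variable with shape $k=n/\rho$ and $EG=EZ$. Since $\sqrt z$ is a positive multiple of $\int_0^\infty(1-e^{-sz})s^{-3/2}ds$, we get $E\sqrt Z\le E\sqrt G$. Therefore $\operatorname{cv}^2(\delta_2)\ge\operatorname{cv}^2(\sqrt G)$.

Finally, if $G$ is rescaled to have scale parameter $1$, then $\operatorname{Cov}(G,\sqrt G)=\frac12E\sqrt G$ and $\operatorname{Var}G=k$. The Schwarz inequality gives $\operatorname{cv}^2(\sqrt G)\ge1/(4k)$, a case of the gamma function inequality of Gurland (1956). □

*Proof of Theorem 3.* Rescale $F$ so that $EW=EW^2$. The common value $\varepsilon$ is at most $1$. The quantities

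$$\operatorname{cv}^2(\delta_1)=(\kappa(1)/\varepsilon-1)/n,\qquad E\delta_2^2=\varepsilon EU^2$$

are the same under $F$ and $F_\varepsilon$. We show that $E\delta_2$ is at least as large under $F_\varepsilon$, by the usual interpolation argument for moment problems (Karlin and Studden (1966)).

For $z>0$ let $h(w)=E(z+w^2U^2)^{1/2}$. Its second derivative $E[zU^2(z+w^2U^2)^{-3/2}]$ is nonincreasing on $[0,\infty)$. Let $Q$ be the quadratic with $Q(0)=h(0)$, $Q(1)=h(1)$ and $Q'(1)=h'(1)$. For $w\ge0$, the interpolation remainder is

$$h(w)-Q(w)=\tfrac16h'''(t)\,w(w-1)^2\le0$$

for some $t\ge0$. Hence

$$Eh(W)\le EQ(W)=(1-\varepsilon)h(0)+\varepsilon h(1).$$

For $z=0$ the function $h$ is linear, and the same conclusion holds.

Now replace the $W_j$ by independent Bernoulli($\varepsilon$) variables one at a time, conditioning on the other observations. No step decreases $E\delta_2$. This proves $\tilde e_n(F)\ge\tilde e_n(F_\varepsilon)$, and with it the equality in (4.2).

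By Lemma 4 and $\kappa(2)\ge\kappa(1)$,

$$\tilde e_n(F_\varepsilon)\ge\frac{\kappa(2)-\varepsilon}{4(\kappa(1)-\varepsilon)}\ge\frac{\kappa(2)}{4\kappa(1)}=b_i(1,2). \tag{4.3}$$

For fixed $\varepsilon$, the delta method gives $n\operatorname{cv}^2(\delta_2)\to\rho/4$. Convergence of the moments is justified by $|\sqrt x-1|\le|x-1|$ and the boundedness of $n^2E(Z/EZ-1)^4$. So $\tilde e_n(F_\varepsilon)$ tends to the middle term of (4.3). Letting $\varepsilon\to0$ proves the last assertion. □

**Remark 3.** We have not proved a bound for the coefficient of variation for other pairs $p<q$.

## 5. Estimating the center

Bickel and Lehmann show that, for a fixed regular $F$, inserting an estimate of the center does not alter the limit distribution of $\delta_p$. The following example shows that the uniform bound of Theorem 1 is nevertheless lost for $\mathcal F_0^*$.

**Example.** For $r\ge1$ let

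$$\hat\delta_r=\Big(\frac1n\sum_j|X_j-\bar X|^r\Big)^{1/r}.$$

Take $X_j=\sigma_j+n^{-2}R_j$, where the $\sigma_j$ are random signs and the $R_j$ are uniform on $(-1,1)$, all independent. Let $m$ be the average of the signs. By Minkowski's inequality, $\hat\delta_r$ differs by at most $2n^{-2}$ from

$$\Big[\frac{1+m}2(1-m)^r+\frac{1-m}2(1+m)^r\Big]^{1/r}.$$

For $|m|\le1/2$ it follows that

$$\log\hat\delta_r=\tfrac12(r-3)m^2+O(m^4+n^{-2}).$$

The event $|m|>1/2$ has probability at most $2e^{-n/8}$. Moreover $|X_1-X_2|/(2n)\le\hat\delta_r\le4$, and the density of $X_1-X_2$ is at most $n^2$. Thus $E\log^4\hat\delta_r=O(\log^4n)$, and this event is negligible.

Since $n^2\operatorname{Var}(m^2)\to2$ and $Em^8=O(n^{-4})$, we obtain $n^2\operatorname{Var}\log\hat\delta_r\to(3-r)^2/2$. For $1\le p<q\le3$, therefore,

$$\frac{\operatorname{Var}\log\hat\delta_q}{\operatorname{Var}\log\hat\delta_p}\longrightarrow\Big(\frac{3-q}{3-p}\Big)^2.$$

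For $p=3/2$ and $q=2$ the limit is $4/9$, which is less than $b_0(3/2,2)=9/16$. For $q=3$ it is zero.

These distributions are bimodal. Whether the bounds for $\mathcal F_1^*$ and $\mathcal F_2^*$ survive estimation of the center remains open.
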